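\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\br}{\mathbb{R}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\ve}{\varepsilon}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\spr}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent{\it Proof.\;}}
\newcommand{\epf}{\hfill$\square$\par\medskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}

\begin{document}
\title{How Fast a Robot Must Be to Solve\\ a Deforming Maze with Bounded Detours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A point robot of speed $v$ travels in a maze whose walls move and deform unpredictably, with normal speed at most $v_o$. Every frozen snapshot of the maze requires only bounded detours. We show that no fixed ratio $v/v_o$ guarantees progress, and we find the ratio that does.

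In the plane, let the obstacles be disjoint smooth Jordan domains with diameter at most $D$, radius of curvature at least $\rho$, and boundary detour factor at most $C$. For fixed $C>\pi/2$, the critical speed ratio is
\[
\exp\sqrt{2\ln C\,\ln(D/\rho)}
\]
up to a factor polylogarithmic in $D/\rho$. Above this range, a robot that may slide along the walls succeeds using touch and odometry. It needs neither convexity nor a lower bound on spacing. Below this range, two obstacles can confine forever even a robot that knows their future.

The same law holds in every dimension $d\ge2$, for every fixed $C>1$, for a robot that sees the current set of safe positions. There $C$ bounds the detour factor of this set, $\rho$ is the permitted deviation from it, and $D$ bounds the distance to the target. In both settings, we also find the exponent of the optimal worst-case travel time when the speed ratio is a fixed power, greater than one, of the critical ratio.
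\end{abstract}

\section{Introduction}
Mobile robots often handle a changing scene by treating it as frozen and revising their decisions as it changes. The usual justification is that the obstacles are much slower than the robot. This paper asks how much slower they must be, given that each frozen scene is easy to traverse.

Global planners for dynamic scenes typically take the future motion of the obstacles as an input \cite{RS,FS}. Local planners do without it, but their global guarantees are more restricted. Static mazes can be solved by boundary following \cite{LS,MHS11}. Sliding mode laws can follow the boundary of one deforming obstacle \cite{MWS,WMS}. Modulation of a vector field prevents collisions with deforming star-shaped obstacles \cite{HSB}. The scheme of \cite{DK} handles complex dynamic scenes, and its convergence is proved for scenes that eventually become static.

Our starting point is the work of Matveev, Hoy, and Savkin \cite{MHS}. They show that a robot faster than the obstacles can stay safe, whatever their shapes. They prove progress along a given azimuth for convex, sufficiently spaced obstacles, and leave deforming mazes open. They also give a counterexample in which slow segments rearrange themselves after being passed and carry their robot backwards forever.

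We measure the difficulty of a frozen maze by its detour factor $C$, and denote by $\Lambda$ the ratio of its largest length scale to its smallest. One might expect a speed ratio depending only on $C$ to suffice. This is false. For fixed $C$, the required ratio is
\begin{equation}\label{law}
e^{\LL},\qquad \LL:=\sqrt{2\ln C\,\ln\Lambda},
\end{equation}
up to a power of $\ln\Lambda$. We prove this in two settings. In the first, a planar robot feels disjoint smooth walls by touch, and $C>\pi/2$. In the second, a robot in $\br^d$, $d\ge2$, sees the current map, and $C>1$. The algorithms predict nothing, while the lower bound applies to all trajectories. So even complete knowledge of the future changes the worst-case threshold by at most a polylogarithmic factor.

Informally, \eqref{law} arises as follows. Suppose that folds of size $b$ in a corridor reduce the robot's average speed to $u$. A fold can be raised in time about $b/v_o$, so folds are needed only within a distance of about $bu/v_o$ from the robot. On larger scales the corridor looks straight, and it can be folded again with almost no increase of the detour factor. Each repetition divides $u$ by $C$ and multiplies the scale by $u/v_o$. If $v/v_o=C^n$, then $n$ repetitions bring $u$ down to $v_o$. They use a range of scales of about $C^{n^2/2}$, and equating this to $\Lambda$ gives \eqref{law}.

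Several ingredients are borrowed. The detour factor is the geometric dilation, or chord-arc constant; see \cite{EGK,DT} for static results. Our planar algorithm is of the Bug type \cite{LS}, with doubling search as in \cite{BCR,GR}. Lengthening a curve by nested folds goes back to von Koch and to Nash \cite{Nash}. Renewing the obstruction ahead of the robot while the scene drifts backwards is the idea of the counterexample in \cite{MHS}. Our contribution is the relation between the scales that a speed limit imposes, which governs both the algorithms and the trap.

Sections~\ref{s.setup} and \ref{s.alg} introduce the problem and the algorithms. Section~\ref{s.safe} deals with safety. Section~\ref{s.main} states the counterexample and the main results, Section~\ref{s.ill} illustrates them, and Section~\ref{s.sum} concludes. All proofs are in Appendices~\ref{a.up}--\ref{a.law}.

We write $\spr{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean inner product and norm, and $\partial O$ for the boundary of $O$.

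\section{Problem Setup}\label{s.setup}
The robot is a point $\rr(t)$ controlled by its velocity, with $|\dot\rr|\le v$. The scene moves at speed at most $v_o$, where $0<v_o<v$. It is described by a number $C\geq 1$ and two lengths $\rho$ and $D$. We put
\[
\xi:=v_o/v,\qquad \Lambda:=D/\rho\ge2 .
\]
The initial position of the robot is regarded as a part of the scene.

\begin{definition}
A set has {\em detour factor at most $C$} if any two of its points $p,q$ are joined, within the set, by a path of length at most $C|p-q|$.
\end{definition}

\subsection{The touch setting}
The plane contains finitely many compact obstacles $O_j(t)$, which are pairwise disjoint at all times. Each is bounded by a smooth Jordan curve, its {\it wall}, that depends smoothly on $t$. Let $\vec T$ and $\vec N$ be the unit tangent and the inner unit normal of a wall, and let $V$ be its velocity along $\vec N$.

\begin{assumption}\label{as1}
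At all times, every wall has normal speed $|V|\le v_o$, diameter at most $D$, curvature at most $1/\rho$ in absolute value, and detour factor at most $C$.
\end{assumption}

Here we take $C\ge\pi/2$. This is the detour factor of a circle, the least possible for a closed curve (see \cite{EGK}). Every smooth Jordan curve meets the three geometric requirements with some constants. There is no bound on the number of obstacles or on how close they come to one another.

A trajectory is {\it admissible} if it never enters the interior of an obstacle. Contact is allowed, as is usual for Bug algorithms; the obstacles may be thought of as already enlarged by a safety margin. The robot knows its own position. It senses a wall, and the normal to it, only on contact.

The objective is to increase one of the functions
\[
h(\rr)=\spr{\rr}{\vec f}\qquad\text{or}\qquad h(\rr)=-|\rr-g| .
\]
The first describes motion along a unit azimuth $\vec f$, as in \cite{MHS}. The second describes motion to a target $g$, which is assumed to stay at distance at least $\rho$ from all obstacles. In both cases we write $\vec f(\rr):=\nabla h(\rr)$. To compare travel times, we define the {\it mission} as advancing by $D$ along the azimuth.

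\begin{remark}\rm
A frozen scene is easy. Replace the part of a straight path between its first and last points on an obstacle by the shorter arc of the wall, and repeat for the remaining obstacles. This joins any two free points by a path at most $C$ times longer than their distance.
\end{remark}

\subsection{The map setting}
At time $t$ the robot sees a closed set $F(t)\subset\br^d$, $d\ge2$, but not its future.

\begin{assumption}\label{as2}
Every $F(t)$ has detour factor at most $C$, and $\dist(p,F(t))\le v_o|t-s|$ for all $s,t$ and $p\in F(s)$. The target $g$ belongs to every $F(t)$. Furthermore, $\rr(0)\in F(0)$ and $|\rr(0)-g|\le D$.
\end{assumption}

A trajectory is {\it admissible} if $\dist(\rr(t),F(t))\le\rho$ for all $t$. The {\it mission} is to reach $g$. For example, $F(t)$ may be the set of positions with clearance at least $\rho$, as in \cite{DK}. No smoothness is assumed, and the topology of $F(t)$ may change.

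\section{The navigation algorithms}\label{s.alg}
\subsection{Navigation by touch}
To {\it follow a wall} in the positive or negative direction is to move on it with
\begin{equation}\label{follow}
\dot\rr=V\vec N\pm\tfrac v2\vec T .
\end{equation}
This does not require measuring $V$. If $v_o<v/2$, then \eqref{follow} is the sliding motion of the relay law $\frac v2(\pm\vec T+\vec N\operatorname{sgn}z)$, where $z$ is the signed distance to the wall, positive outside.

The algorithm has two modes.
\begin{itemize}
\item {\it Free motion.} The robot moves with $\dot\rr=v\vec f(\rr)$. It starts a bypass whenever it is at a wall point $p$ with $\spr{\vec f}{\vec N}\ge-1/2$.
\item {\it Bypass.} This consists of legs $i=0,1,\ldots$ with radii $R_i:=2^{i-1}\rho$. In leg $i$, the robot follows the wall in the direction $(-1)^i$ until $|\rr-p|=R_i$. The whole bypass ends as soon as
\begin{equation}\label{exit}
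h(\rr)-h(p)\ge \frac{R_i}{32C},
\end{equation}
where $i$ is the current leg. The robot then returns to the first mode, which may start a new bypass at once.
\end{itemize}
If there is a target, the run stops on reaching it. The algorithm uses $C$ and $\rho$, but not $D$ or $v_o$.

\subsection{Navigation by the current map}
The parameters are a duration $T_0$ and integers $m_0,\ldots,m_{n-1}$; they are specified in Appendix~\ref{a.up}. Put $T_{j+1}:=m_jT_j$.

The procedure $P_j(y)$ is called at a time $t_0$ with $y\in F(t_0)$, and lasts for time $T_j$. It first finds a point $z_0\in F(t_0)$ nearest to the robot, and a shortest path from $z_0$ to $y$ in $F(t_0)$. It then proceeds as follows.
\begin{itemize}
\item If $j=0$, the robot goes straight to $z_0$ and along the path to $y$ at full speed. It waits there for the rest of the time.
\item If $j\ge1$, the path is cut into $m=m_{j-1}$ pieces of equal length by points $z_0,\ldots,z_m=y$. At time $t_i=t_0+iT_{j-1}$, $0\le i<m$, the robot calls $P_{j-1}(y_i)$, where $y_i$ is a point of $F(t_i)$ nearest to $z_{i+1}$.
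\end{itemize}
The algorithm runs $P_n(g),P_{n-1}(g),\ldots,P_0(g)$ in turn.

\section{Collision avoidance}\label{s.safe}
As in \cite{MHS}, safety needs only a constant speed advantage.

\begin{lem}\label{l.safe}
If $v>2v_o$, the touch algorithm generates an admissible trajectory and switches finitely many times on every bounded time interval.
\end{lem}

For the map algorithm, admissibility is a part of Theorem~\ref{t.up}.

\section{Achieving the control objective}\label{s.main}
From now on, a {\it scene} satisfies Assumption~\ref{as1} or Assumption~\ref{as2}, according to the setting. We fix a constant $C_0$, with $C_0>\pi/2$ in the touch setting and $C_0>1$ in the map setting.

\subsection{Counterexample}
We begin with what no robot can do.

\begin{thm}\label{t.low}
In either setting, there is $K=K(C_0)\ge1$ such that the following holds for all $C\ge C_0$ and integers $n\ge1$.
\begin{itemize}
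\item[{\bf a)}] If
\[
v/v_o\le C^n/8\qquad\text{and}\qquad \Lambda\ge\big(Kn^2C^{4+n/2}\big)^{n+1},
\]
there is a time-periodic scene in which every admissible trajectory satisfies $|\rr(t)-\rr(0)|\le D/2$ for all $t\ge0$.
\item[{\bf b)}] If
\[
v/v_o\ge C^n\qquad\text{and}\qquad \Lambda\ge\big(Kn^2C^{4-n/2}\,v/v_o\big)^{n+1},
\]
there is a scene in which every admissible trajectory satisfies this bound for $0\le t\le C^nD/(Kv)$.
\end{itemize}
In the touch setting, these scenes have only two obstacles, which are always at least $2\rho$ apart.
\end{thm}

The scenes are fixed in advance and do not react to the robot. No passage in them ever closes.

\subsection{Main Results}
\begin{thm}\label{t.up}
Suppose that, for some integer $n\ge1$,
\begin{equation}\label{U}
\frac v{v_o}\ge2500\,n\max\big\{C^{n+3},\;C^{(n+3)/2}\Lambda^{1/n}\big\}.
\end{equation}
Put $\eta:=vC^{-n-3}/2500$, so that $\eta\ge v_o$.
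\begin{itemize}
\item[{\bf a)}] Under Assumption~{\rm\ref{as1}}, the touch algorithm ensures throughout its run that
\begin{equation}\label{drift}
h(\rr(t))-h(\rr(0))\ge\eta t-9CD .
\end{equation}
Given an azimuth, it advances by $D$ within time $2D/\eta$. Given a target, it reaches it within time $|\rr(0)-g|/\eta$.
\item[{\bf b)}] Under Assumption~{\rm\ref{as2}}, the map algorithm generates an admissible trajectory and reaches the target within time $8C^{n+1}D/v$.
\end{itemize}
\end{thm}

The next theorem shows that these two results match. Let $\TT_{\rm alg}$ be the supremum, over all scenes, of the mission time of our algorithm; the map algorithm uses the least $n$ satisfying \eqref{U}. Let $\TT_{\rm opt}$ be the supremum, over all scenes, of the infimum of the mission times of all admissible trajectories. Thus $\TT_{\rm opt}\le\TT_{\rm alg}$, and $\TT_{\rm opt}$ describes a robot that knows the future.

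\begin{thm}\label{t.law}
Consider either setting with $C\ge C_0$. Let $K$ be as in Theorem~{\rm\ref{t.low}}, and put
\[
\LL:=\sqrt{2\ln C\,\ln\Lambda},\qquad \nu:=1+\sqrt{2\ln\Lambda/\ln C}.
\]
\begin{itemize}
\item[{\bf i)}] If $v/v_o\ge2500\,C^4\nu\,e^{\LL}$, then \eqref{U} holds for some $n$. Hence the algorithm succeeds in every scene.
\item[{\bf ii)}] If $v/v_o\le e^{\LL}/(8KC^6\nu^2)$, some scene keeps every admissible trajectory within $D/2$ of its start forever.
\item[{\bf iii)}] Fix $C$ and $a>1$. If $v/v_o=e^{a\LL}$ and $\Lambda\to\infty$, then both $\TT_{\rm alg}$ and $\TT_{\rm opt}$ equal
\[
\frac Dv\,\exp\Big[\big(a-\sqrt{a^2-1}+o(1)\big)\LL\Big].
\]
\end{itemize}
\end{thm}

\begin{remark}\rm
{\bf i)} For fixed $C$, the thresholds in i) and ii) differ by a factor $O((\ln\Lambda)^{3/2})$. More generally, both have logarithm $(1+o(1))\LL$ whenever $\ln C=o(\ln\Lambda)$. We do not claim a sharp exponent when $C$ is a power of $\Lambda$.

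{\bf ii)} In terms of the guaranteed average speed $W:=D/\TT_{\rm opt}$, part iii) reads
\[
\ln^2(v/v_o)=\ln^2(W/v_o)+(2+o(1))\ln C\,\ln\Lambda .
\]

{\bf iii)} The drift in \eqref{drift} holds on average, whereas that in \cite{MHS} is monotone. This is unavoidable, since the robot may start in a pocket that opens backwards.
\end{remark}

\section{Illustrations for special scenarios}\label{s.ill}
\subsection{Scenes with almost the least possible detours}
Taking $n$ and then $\Lambda$ large in Theorem~\ref{t.low}a) gives the following.

\begin{claim}
Let $\ve>0$, and let the ratio $v/v_o$ be arbitrarily large. There are two disjoint smooth obstacles, with normal speed at most $v_o$ and with walls of detour factor at most $\pi/2+\ve$ at all times, that confine the robot forever. In the map setting, the same can be done by a corridor whose centerline always has detour factor at most $1+\ve$.
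\end{claim}

Thus a robot a million times faster than the walls may never reach its target, although every snapshot offers a route within one percent of the straight-line distance.

\subsection{When the motion of the walls can be ignored}
In a frozen scene the mission takes time $O(D/v)$ for fixed $C$. Keeping this order requires much more speed than mere solvability does.

\begin{claim}\label{c.const}
Fix $C\ge C_0$ and let $\Lambda\to\infty$. If $v/v_o\ge\Lambda^s$ for a fixed $s>0$, then $\TT_{\rm alg}=O(D/v)$. If $v/v_o=\Lambda^{o(1)}$, then $\TT_{\rm opt}\,v/D\to\infty$, infinite values being allowed.
\end{claim}

\section{Summary}\label{s.sum}
A bound on the detours in every snapshot does not by itself make a slowly deforming maze solvable. Under Assumption~\ref{as1} with fixed $C>\pi/2$, or Assumption~\ref{as2} with fixed $C>1$, the required speed ratio is $\exp\sqrt{2\ln C\ln\Lambda}$ up to a polylogarithmic factor. It is attained without prediction and, under Assumption~\ref{as1}, without a map. The results concern a velocity-controlled point with exact sensing, and the numerical constants have not been optimized.

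\appendix
\section{Proofs of Lemma~\ref{l.safe} and Theorem~\ref{t.up}}\label{a.up}
In Appendices~\ref{a.up} and \ref{a.low}, time is scaled so that $v=1$ and $v_o=\xi$.

\medskip\noindent{\bf PROOF OF LEMMA~\ref{l.safe}.}
During a bypass, the robot stays on one wall and so meets no other obstacle. Its speed is at most $\sqrt{\xi^2+1/4}<1$.

In free motion, the signed distance to a wall satisfies $\dot z=V-\spr{\vec f}{\vec N}$ at a contact. This mode continues from a wall point only if $\spr{\vec f}{\vec N}<-1/2$. Then $\dot z>0$, and the robot leaves the wall. At the next contact $\dot z\le0$, so $\spr{\vec f}{\vec N}\ge-\xi>-1/2$ and a bypass starts.

A completed leg takes time at least $\rho/2$. A completed bypass takes time at least $\rho/(64C)$, because $h$ is $1$-Lipschitz. Hence switches do not accumulate. \epf

\subsection{A sequence of scales}
Assume \eqref{U} and put
\[
\delta:=\frac1{4n},\qquad w_j:=\frac1{3C}\Big(\frac{1-\delta}{C}\Big)^j\quad(0\le j\le n),\qquad
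m_j:=\Big\lfloor\frac{\delta w_j}{2C\xi}\Big\rfloor\quad(0\le j<n).
\]
Since $(1-\delta)^n\ge3/4$, we have $w_j\ge C^{-j-1}/4$. The number under the floor is therefore at least $C^{-j-2}/(32n\xi)$, which exceeds $16C$ by \eqref{U}. So $m_j\ge C^{-j-2}/(64n\xi)$. Using \eqref{U} again, we obtain
\begin{equation}\label{scales}
m_j\ge8C,\qquad 2\xi m_j\le\frac{\delta w_j}C,\qquad
\prod_{j<n}m_j\ge\frac{C^{-n(n+3)/2}}{(64n\xi)^{n}}\ge\Lambda .
\end{equation}

\subsection{Following a deforming wall}
Parametrize a wall as $\gamma(t,\theta)$, with period $1$ in $\theta$, so that $\partial_t\gamma=V\vec N$. Any smooth parametrization is brought to this form by solving an ordinary differential equation that cancels its tangential velocity. We call $\theta$ the {\it label}. A point with a fixed label moves at speed at most $\xi$. By the Frenet formulas, the length element satisfies
\begin{equation}\label{stretch}
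\big|\partial_t\ln|\partial_\theta\gamma|\big|\le\xi/\rho .
\end{equation}

Under \eqref{follow}, the robot's label is monotone, and $|\partial_\theta\gamma||\dot\theta|=1/2$. The robot {\it makes a tour} if its label changes by $1$. For a label interval $J$ shorter than $1$, write $J(t):=\gamma(t,J)$. We use three facts.
\begin{itemize}
\item[(F1)] An arc of length $\ell$, not exceeding half the perimeter, has diameter at least $\ell/C$. Indeed, it is a shortest arc between its ends.
\item[(F2)] Every arc of length $\ell$ has diameter at least $\ell/(2C)$. This is (F1) applied to its first half.
\item[(F3)] The diameter of $J(t)$ is $2\xi$-Lipschitz in $t$.
\end{itemize}
Put $H_0:=\rho/(2\xi)$ and $H_{j+1}:=m_jH_j$. By \eqref{scales}, $H_n\ge D/(2\xi)$.

\begin{lem}\label{l.wall}
Let $0\le j\le n$ and $T\le H_j$. Suppose that the robot follows a wall in one direction during $[t_0,t_0+T]$ without making a tour, and sweeps the label interval $J$. Then $J(t_0)$ has length at least $w_jT$.
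\end{lem}
\pf For $j=0$, length elements change by a factor at most $e^{1/2}<2$, by \eqref{stretch}. So the length of $J(t_0)$ is
\[
\int_{t_0}^{t_0+T}|\partial_\theta\gamma(t_0,\theta(t))|\,|\dot\theta(t)|\,dt\ge T/4\ge w_0T .
\]

Suppose the claim holds for some $j<n$, and let $T\le H_{j+1}$. Split the time interval into $m=m_j$ equal parts, starting at times $t_i$. Let $J_i$ be the label intervals swept in these parts; they do not overlap. By induction, $J_i(t_i)$ has length at least $\ell:=w_jT/m$. By \eqref{scales},
\[
2\xi T\le\delta\ell/C\le\ell/(4C).
\]
By (F2) and (F3), every $J_i(t)$ has diameter at least $\ell/(4C)$ for all $t\in[t_0,t_0+T]$. So throughout this interval the perimeter is at least $m\ell/(4C)\ge2\ell$.

We may therefore apply (F1) to a subarc of $J_i(t_i)$ of length $\ell$. It shows that $J_i(t_i)$ has diameter at least $\ell/C$. By (F3), $J_i(t_0)$ has diameter, and hence length, at least $(1-\delta)\ell/C$. Summing over $i$ gives $m(1-\delta)\ell/C=w_{j+1}T$. \epf

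Put $\tau:=36C^{n+2}$. By \eqref{U} and the definition of $\eta$,
\begin{equation}\label{tau}
\xi\le\eta\le\frac1{64C\tau}.
\end{equation}

\begin{lem}\label{l.disk}
Let $0<R\le8CD$. If the robot follows a wall in one direction for time $\tau R$ and stays in a disk of radius $R$, then it makes a tour.
\end{lem}
\pf Suppose not. We have $T:=\tau R\le288C^{n+3}D\le H_n$, so Lemma~\ref{l.wall} applies with $j=n$. The arc $J(t_0)$ has diameter at most $2R+2\xi T$. By (F2),
\[
w_nT\le4CR+4C\xi T .
\]
Since $4C\xi\le w_n/2$, this gives $T\le8CR/w_n\le32C^{n+2}R$, a contradiction. \epf

\subsection{One bypass}
\begin{lem}\label{l.arc}
Fix a time, and let $p$ be a wall point with $\spr{\vec f}{\vec N}\ge-1/2$. Then the wall has an arc from $p$ to some point $q$, of length $s\in[\rho/4,CD]$, such that $h(q)-h(p)\ge s/(2C)$.
\end{lem}
\pf Suppose first that $|\spr{\vec f}{\vec N}|\le1/2$. One of the tangent directions at $p$ makes an angle at most $\pi/6$ with $\vec f(p)$. Follow the wall in this direction for length $s=\rho/4$. The tangent turns by at most $1/4$. So does $\vec f$, since either it is constant or the target is at least $\rho$ away from the wall. The angle between them stays at most $\pi/6+1/2<\pi/3$. Hence $h(q)-h(p)\ge s/2$.

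Now suppose that $\spr{\vec f}{\vec N}>1/2$. The ray from $p$ along $\vec f(p)$ enters the obstacle. Let $q$ be its next point on the wall. If there is a target, $q$ precedes it. So $h(q)-h(p)=|q-p|$, and the shorter arc from $p$ to $q$ has length $s\le C|q-p|\le CD$. By Rolle's theorem, some tangent of this arc is parallel to $q-p$. The tangent line at $p$ makes an angle greater than $\pi/6$ with $q-p$. Hence $s\ge\pi\rho/6>\rho/4$. \epf

\begin{lem}\label{l.bypass}
Every bypass ends, and during it $|\rr-p|\le8CD$. Its duration $T$ and the resulting increase $G$ of $h$ satisfy $\eta T\le G\le D/4$.
\end{lem}
\pf Let the bypass start at time $t_0$, and take $q$ and $s$ from Lemma~\ref{l.arc}. Since $2s\ge R_0$, the interval $[2s,8s)$ contains two consecutive radii. Choose $R_k$ among them so that leg $k$ has the direction of the arc from $p$ to $q$. We may assume that labels increase in this direction. Let $[\theta_p,\theta_q]$ be the label interval of the arc. We regard the robot's label as a continuous real function that starts at $\theta_p$.

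Up to time $t^*:=t_0+2\tau R_k$, a point with a fixed label moves by at most
\begin{equation}\label{shift}
2\xi\tau R_k\le R_k/(32C),
\end{equation}
by \eqref{tau}. On the other hand, $h(q)-h(p)\ge s/(2C)>R_k/(16C)$. So up to time $t^*$, the point labeled $\theta_q$ satisfies \eqref{exit} strictly for every $i\le k$. Consequently, while the bypass is in a leg $i\le k$ and $t\le t^*$, the robot cannot reach the label $\theta_q$ modulo $1$. In particular, it makes no tour.

Note that $R_k<8CD$ and $\sum_{i\le k}\tau R_i<2\tau R_k$. Lemma~\ref{l.disk} and induction on $i$ now show that each leg $i\le k$ that occurs lasts less than $\tau R_i$ and is over before $t^*$.

Next we show that leg $k$ cannot end by reaching $|\rr-p|=R_k$. During this leg, the robot's label $\theta$ increases and is less than $\theta_q$. There are two cases.
\begin{itemize}
\item If $\theta\ge\theta_p$, the point labeled $\theta$ was within $s\le R_k/2$ of $p$ at time $t_0$.
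\item If $\theta<\theta_p$, then $\theta$ lies between $\theta_p$ and the label at the start of leg $k$. So the robot visited this label in an earlier leg, and the point was then within $R_k/2$ of $p$.
\end{itemize}
In both cases \eqref{shift} gives $|\rr-p|<R_k$.

Hence the bypass ends by \eqref{exit} in some leg $i\le k$. By continuity, $G=R_i/(32C)\le D/4$. Also $T<2\tau R_i$, so $G\ge\eta T$ by \eqref{tau}. \epf

\noindent{\bf PROOF OF THEOREM~\ref{t.up}a).}
Free motion increases $h$ at unit rate. By Lemmas~\ref{l.safe} and \ref{l.bypass},
\begin{equation}\label{between}
h(\rr(t))-h(\rr(0))\ge\eta t
\end{equation}
at every time $t$ that is not interior to a bypass. A bypass lasts at most $D/(4\eta)$, and during it $h(\rr)\ge h(p)-8CD$. This gives \eqref{drift}.

For an azimuth, \eqref{between} holds at some $t\in[D/\eta,2D/\eta]$, and by then the robot has advanced by $D$. For a target, $h\le0$, so \eqref{between} forces $t\le|\rr(0)-g|/\eta$. Since every bypass ends, the run stops by this time, and it can stop only at $g$. \epf

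\subsection{The map algorithm}
Use the integers $m_j$ defined above, and choose $T_0$ so that $w_nT_n=D$. By \eqref{scales} and \eqref{U}, $T_0\le\rho/w_n\le\rho/(2\xi)$.

\begin{lem}\label{l.map}
Let $P_j(y)$ be called at a time $t_0$ with $y\in F(t_0)$,
\[
\dist(\rr(t_0),F(t_0))\le\xi T_0,\qquad |\rr(t_0)-y|\le w_jT_j .
\]
Then it can be executed, and the resulting motion is admissible. At time $t'=t_0+T_j$,
\[
\dist(\rr(t'),F(t'))\le\xi T_0,\qquad |\rr(t')-y|\le\xi T_j .
\]
If $j=0$, then $\rr(t')=y$.
\end{lem}
\pf For $j=0$, the route has length at most $\xi T_0+C(w_0+\xi)T_0\le T_0$. It lies within $\xi T_0$ of $F(t_0)$, and hence within $2\xi T_0\le\rho$ of $F(t)$ for $t\in[t_0,t']$. It ends at $y\in F(t_0)$, which is within $\xi T_0$ of $F(t')$.

Suppose the claim holds for $j$, and consider $P_{j+1}(y)$ with $m=m_j\ge C$. Each piece of the planned path has length at most
\[
C(w_{j+1}T_{j+1}+\xi T_0)/m\le\big((1-\delta)w_j+\xi\big)T_j .
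\]
Moreover, $|y_i-z_{i+1}|\le i\xi T_j$ by Assumption~\ref{as2}.

Suppose that at time $t_i$ the robot is within $\xi T_0$ of $F(t_i)$ and within $(i+1)\xi T_j$ of $z_i$. This is true for $i=0$. Since $i<m$, \eqref{scales} gives
\[
|\rr(t_i)-y_i|\le\big(2m\xi+(1-\delta)w_j\big)T_j\le w_jT_j .
\]
So the induction hypothesis applies to $P_j(y_i)$. This call leaves the robot within $\xi T_0$ of $F(t_{i+1})$ and within $(i+1)\xi T_j$ of $z_{i+1}$. Thus the argument continues to the next $i$. After the last call, the robot is within $m\xi T_j=\xi T_{j+1}$ of $z_m=y$. \epf

\noindent{\bf PROOF OF THEOREM~\ref{t.up}b).}
Lemma~\ref{l.map} applies to $P_n(g)$. Since $\xi T_{j+1}=\xi m_jT_j\le w_jT_j$, it applies in turn to $P_{n-1}(g),\ldots,P_0(g)$. The last call ends at $g$. The total time is at most $2T_n=2D/w_n\le8C^{n+1}D$. \epf

\section{Proof of Theorem~\ref{t.low}}\label{a.low}
We build a moving curve with $n$ levels of folds. We then check its snapshots, and show that the robot cannot advance along it.

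\subsection{Parameters}
Fix $C_*<C_0$, with $C_*>\pi/2$ in the touch setting and $C_*>1$ in the map setting.

In the touch setting, take a smooth Jordan curve $S_0$ of diameter at most $1/2$ and detour factor at most $C_*$. We require that it lie in the half-plane $y\le0$ and contain a segment of the $x$-axis around the origin. Such a curve is obtained by flattening a small circle near its top. This perturbation can be made arbitrarily small in $C^1$, so it changes all arcs and chords by factors arbitrarily close to $1$. Choose $\alpha\in(0,1/2]$ so that the curvature of $S_0$ is at most $1/\alpha$ and $S_0\cap[-\alpha,\alpha]^2=[-\alpha,\alpha]\times\{0\}$.

In the map setting, let $S_0$ be the $x$-axis and $\alpha=1/2$. In both settings, put $S:=D\,S_0$.

Choose $\beta\in(0,1/26]$ with $C_0(1-13\beta)\ge C_*$, and put $K:=3072/(\alpha\beta^2)$. These constants depend only on $C_0$. Let
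\[
\ve:=\frac\beta{Cn},\quad C_1:=C(1-5C\ve),\quad C_2:=\frac{C_1(1+\ve)}{1-2C\ve},\quad B:=C_1(1-8\ve),\quad u_j:=2B^{-j}.
\]
Then $C\ge C_1\ge B\ge C(1-13\beta/n)\ge C_*$, and
\begin{equation}\label{consts}
C_2\,\frac{1+\ve}{1-\ve}\le C,\qquad 2C^{-j}\le u_j\le4C^{-j}\quad(0\le j\le n).
\end{equation}

In case a), $\xi\ge8C^{-n}\ge2u_n$. A slower scene is permitted, so we replace $\xi$ by $2u_n$; then $1/\xi\le C^n$. In case b), $\xi\le C^{-n}$. Thus in both cases
\begin{equation}\label{common}
\xi<1,\qquad \xi\le2u_n,\qquad \Lambda\ge\big(Kn^2C^{4-n/2}/\xi\big)^{n+1},
\end{equation}
and $\xi=2u_n$ in case a).

Starting from $b_0:=\rho$, define for $0\le j\le n$
\begin{gather*}
A_j:=\frac{12Cu_j}{\xi},\qquad \mu_j:=\Big\lceil\frac{C^2A_j}{\ve^2}\Big\rceil,\qquad b_{j+1}:=\frac{2\mu_jb_j}{B},\\
\vartheta_j:=\frac{b_j}{u_j},\qquad \lambda_j:=\frac{4Cb_j}{\xi}.
\end{gather*}
A fold of level $j$ will have base length $b_j$, will delay the robot for time $\vartheta_j$, and will be raised or lowered within time $\lambda_j$.

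We have $\vartheta_{j+1}=2\mu_j\vartheta_j$ for $j<n$. Also $b_{j+1}\ge2CA_jb_j/\ve^2\ge2b_j$, and therefore
\begin{equation}\label{excess}
\sum_{i\le j}CA_ib_i\le\ve^2b_{j+1}.
\end{equation}
In the other direction, $b_{j+1}/b_j\le8CA_j/\ve^2\le384\beta^{-2}n^2C^{4-j}/\xi$. Multiplying these inequalities and using \eqref{common}, we get
\begin{equation}\label{fits}
b_{n+1}\le\alpha D/8 .
\end{equation}

\subsection{The moving curve}
Put $\sigma:=\sqrt{C_1^2-1}$. Take a smooth function $\psi\ge0$ supported in $[0,1]$ such that
\begin{gather*}
|\psi'|\le\sigma,\qquad |\psi''|\le2\sigma/\ve,\\
\psi'=\sigma\ \text{ on }[\ve,\tfrac12-\ve],\qquad \psi'=-\sigma\ \text{ on }[\tfrac12+\ve,1-\ve].
\end{gather*}
A {\it fold} with amplitude $a\in[0,1]$ over a straight {\it base} of length $b$ is the graph of $x\mapsto ab\psi(x/b)$ over that base. Its length is at most $Cb$, and its height is at most $Cb/2$.

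The fold is {\it raised} if $a=1$. It then has two straight {\it flanks}, which correspond to the two intervals above. Their {\it cores} correspond to $[2\ve,\frac12-2\ve]$ and $[\frac12+2\ve,1-2\ve]$. Each core has length $Bb/2$ and is at least $\ve b$ away from the ends of its flank.

Every fold is assigned a {\it duty interval} of time. The $i$th fold of level $n$ has duty interval $[i\vartheta_n,(i+1)\vartheta_n]$. Its base is the following drifting segment of the $x$-axis:
\[
\tfrac{\alpha D}2-\tfrac{\xi t}2+[\,ib_n,(i+1)b_n\,].
\]
In case a), $i$ ranges over all integers. In case b), $0\le i<M:=\lfloor\alpha D/(8b_n)\rfloor$.

For $j\ge1$, cut each core of a level-$j$ fold, in its raised position, into $\mu_{j-1}$ segments of length $b_{j-1}$. These are the bases of its {\it children}, which are folds of level $j-1$. Cut its duty interval into $2\mu_{j-1}$ parts of length $\vartheta_{j-1}$, and assign them to the children in their order along the curve. Thus the duty intervals of all folds of one level follow one another without gaps.

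Folds of level $0$ always have amplitude $0$. A fold of level $j\ge1$ is {\it active} when $t$ is within $\lambda_j$ of its duty interval. Its amplitude $a(t)$ is smooth, vanishes when the fold is not active, and equals $1$ within $\lambda_{j-1}$ of the duty interval. Since $\lambda_{j-1}\le\lambda_j/2$, we can arrange that $|\dot a|\le4/\lambda_j$. Within one level, the amplitudes are time shifts of a single function.

The construction has the following properties.
\begin{itemize}
\item[(G1)] While a fold is active or on duty, all its ancestors are raised. So its base is indeed a straight segment, translating at speed $\xi/2$. In any chain of descendants, at most one amplitude is changing at a time.
\item[(G2)] At most $2+2\lambda_j/\vartheta_j=2+8Cu_j/\xi\le A_j$ folds of level $j$ are active at once. By \eqref{excess}, the folds of levels at most $j$ add at most $\ve^2b_{j+1}$ to the length of any arc. They displace any point by at most the same amount.
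\item[(G3)] The base of an active fold of level $n$ lies in $[\alpha D/4,3\alpha D/4]$.
\end{itemize}
To check (G3), note that the base of the $i$th fold, while active, lies within $b_n+u_n\lambda_n\le A_nb_n\le\alpha D/8$ of the point
\[
\tfrac{\alpha D}2+(i+\tfrac12)(u_n-\tfrac\xi2)\vartheta_n .
\]
This point equals $\alpha D/2$ in case a), and lies in $[\alpha D/2,5\alpha D/8]$ in case b).

Displace the points of $[0,\alpha D]$ successively by the folds of levels $n,\ldots,1$, each acting perpendicularly to its base. Apply the mirror image of this construction to $[-\alpha D,0]$, and leave the rest of $S$ fixed. We obtain an immersion $\Phi_t$ of $S$ that is smooth jointly in time and position. In case a), it has period $\vartheta_n$.

Consider a point of the axis that drifts together with the bases. By (G1), its image moves at speed at most
\[
\frac\xi2+\max_j\frac{Cb_j}2\cdot\frac4{\lambda_j}=\xi .
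\]
So the curve $\Gamma(t):=\Phi_t(S)$ has normal speed at most $\xi$.

\subsection{The snapshots}
\begin{lem}\label{l.graft}
Let a simple curve $Y$, open or closed, have detour factor at most $C_1$. Let it contain nonoverlapping straight flanks, each with a core at distance at least $\ve b$ from the ends of that flank. Suppose that a smooth map $\Phi$ of $Y$ fixes all points outside the cores, displaces points by at most $\ve^2b$, and adds at most $\ve^2b$ to the length of any arc. If $\Phi$ maps each flank injectively onto a curve with detour factor at most $C_2$, then it does the same to $Y$.
\end{lem}
\pf Take two distinct points of $Y$ and a shortest arc between them, of length $s$. If this arc lies in one flank or meets no core, the required bound holds by hypothesis. Otherwise it contains a point of a core and an end of the corresponding flank, so $s\ge\ve b$. Its image then has length at most $(1+\ve)s$. The distance between the ends of the image is at least
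\[
s/C_1-2\ve s\ge(1-2C\ve)s/C_1>0 .
\]
The ratio of the two quantities is at most $C_2$. \epf

\begin{lem}\label{l.snap}
Every $\Gamma(t)$ is a simple curve with detour factor at most $C_2$. Its curvature is at most $\varkappa:=\ve/(C^2\rho)$ in absolute value. The normal coordinates $(p,z)\mapsto p+z\vec N(p)$ are injective and regular for $|z|\le2\rho$.
\end{lem}
\pf A segment carrying a row of level-$j$ folds, without their descendants, is a graph of slope at most $\sigma$. Its detour factor is therefore at most $C_1$. With the descendants included, it is simple and has detour factor at most $C_2$. For $j=1$ nothing is added. For $j>1$, this follows by induction from (G2) and Lemma~\ref{l.graft}, applied with $b=b_j$ to the flanks of the raised folds.

Now apply Lemma~\ref{l.graft} to $S$, with flanks $\pm[0,\alpha D]$, cores $\pm[\alpha D/4,3\alpha D/4]$, and $b=\alpha D/2\ge2b_{n+1}$. Its hypotheses hold by (G2) and (G3). This proves the first claim.

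Apart from finitely many junctions, $\Gamma(t)$ is locally a part of $S$ or of a single fold. So its curvature is at most
\[
\max\Big\{\frac1{\alpha D},\frac{2C}{\ve b_1}\Big\}=\frac{2C}{\ve b_1}\le\frac{\ve}{A_0\rho}.
\]
Here $A_0=24C/\xi\ge3C^2$, because $\xi\le2u_n\le8/C$. This proves the second claim.

The normal coordinates are regular since $2\rho\varkappa<1$. Suppose that $p+z\vec N(p)=q+z'\vec N(q)$. The points $p,q$ are joined by an arc of length at most $C|p-q|$. So the component of $p-q$ along either normal is at most $\varkappa C^2|p-q|^2/2$ in absolute value. Taking the inner product of the equation with $p-q$ gives
\[
|p-q|^2\le2\rho\varkappa C^2|p-q|^2=2\ve|p-q|^2 .
\]
Hence $p=q$, and then $z=z'$. \epf

Thus any point closer than $2\rho$ to $\Gamma(t)$ has a unique nearest point on it, called its {\it foot}. The foot depends continuously on the point and on time. Put $Z(t):=\Phi_t([-\alpha D,\alpha D])$. In both settings, the robot starts at the origin.

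\medskip\noindent{\it The scene in the map setting.}
Put $F(t):=\Gamma(t)$, placed in a coordinate plane of $\br^d$, and $g:=(D,0,\ldots,0)$. Moving the points of $\Gamma(t)$ with the normal velocity verifies the speed condition. So Assumption~\ref{as2} holds. Projection onto the plane preserves admissibility and the foot, so we may argue in the plane.

\medskip\noindent{\it The scene in the touch setting.}
Reflect $S$ in the $x$-axis, and replace its segment $[-\alpha D,\alpha D]$ by the same, unreflected arc $Z(t)$. Call the result $\Gamma'(t)$. The proof of Lemma~\ref{l.snap} applies to it without change.

The arc $Z(t)$ cuts the square $[-\alpha D,\alpha D]^2$ into two parts. One is enclosed by $\Gamma(t)$ and the other by $\Gamma'(t)$. Outside the square, the enclosed domains lie in opposite half-planes. So these domains have disjoint interiors.

Each obstacle consists of the points of one of these domains that are at distance at least $\rho$ from its boundary. The two obstacles are then at least $2\rho$ apart. Their walls are the parallel curves $p+\rho\vec N(p)$. These have normal speed at most $\xi$, diameter at most $D/2+2\ve^2b_{n+1}\le D$, and curvature at most $\varkappa/(1-\rho\varkappa)\le1/\rho$.

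Passing to a parallel curve multiplies arc lengths by at most $1+\ve$. It multiplies chords by at least $1-\ve$, because $|\vec N(p)-\vec N(q)|\le\varkappa C|p-q|$. By \eqref{consts}, the walls have detour factor at most $C$. So Assumption~\ref{as1} holds.

Every point $p+z\vec N(p)$ with $p\in Z(t)$ and $\rho<|z|<2\rho$ is interior to an obstacle. Hence in this setting, too, an admissible robot stays within $\rho$ of $\Gamma(t)$ as long as its foot has not reached an end of $Z(t)$.

\subsection{Confinement}
Take any admissible trajectory. Until its foot reaches an end of $Z(t)$, write the foot as $\Phi_t(x(t))$, where $x$ is continuous and $x(0)=0$.

Number the level-$0$ folds of the right half so that the $i$th is on duty during $[i\vartheta_0,(i+1)\vartheta_0]$, and consider $i\ge0$. The $i$th fold is the image under $\Phi_t$ of an interval $[x_i^-,x_i^+]-\xi t/2$, where
\[
0<x_i^-<x_i^+\le x_{i+1}^- .
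\]
By (G1), during its duty interval this fold is a straight segment of length $\rho$ translating at speed $\xi/2$. While the foot is on this segment, it is the orthogonal projection of the robot. So crossing the segment takes time at least
\[
\frac{\rho}{1+\xi/2}>\frac\rho2=\vartheta_0 .
\]
It follows that if $x(t)+\xi t/2\le x_i^-$ at the start of the $i$th duty interval, then $x(t)+\xi t/2\le x_i^+$ throughout that interval. The premise holds for $i=0$, and hence by induction for every $i$.

The fold on duty descends from an active fold of level $n$. So $x(t)\le3\alpha D/4$ by (G3). The mirror construction gives $x(t)\ge-3\alpha D/4$. Therefore, as long as the duty intervals last, the foot cannot reach an end of $Z(t)$. By (G2) and \eqref{fits},
\[
|\rr(t)|\le3\alpha D/4+\ve^2b_{n+1}+\rho\le\alpha D\le D/2 .
\]

In case a), the duty intervals last forever. In case b), they last until
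\[
M\vartheta_n\ge\frac{\alpha D}{16u_n}\ge\frac{\alpha C^nD}{64}\ge\frac{C^nD}{K}.
\]
This proves the theorem. \epf

\section{Proofs of Theorem~\ref{t.law} and Claim~\ref{c.const}}\label{a.law}
{\bf PROOF OF THEOREM~\ref{t.law}.} Put $c:=\ln C$, so that $\nu=1+\LL/c$.

{\bf i)} Take $n:=\lceil\LL/c\rceil\le\nu$. Then $C^n\le Ce^{\LL}$ and $\Lambda^{1/n}\le e^{\LL/2}$. The maximum in \eqref{U} is therefore at most $C^4e^{\LL}$.

{\bf ii)} Let $n\ge1$ be the least integer with $C^n\ge8v/v_o$. Then $C^n\le e^{\LL}/(KC^5\nu^2)$. It follows that $n\le\nu$ and
\[
cn+5c+\ln(Kn^2)\le\LL .
\]
By the inequality between the arithmetic and geometric means,
\[
2c(n+1)\ln\big(Kn^2C^{4+n/2}\big)=(cn+c)\big(cn+8c+2\ln(Kn^2)\big)\le\LL^2=2c\ln\Lambda .
\]
So Theorem~\ref{t.low}a) applies.

{\bf iii)} The function $(b+1/b)/2$ decreases on $(0,1)$ and equals $a$ at $b_*:=a-\sqrt{a^2-1}$. Fix $b\in(0,1)$ and take $n:=\lceil b\LL/c\rceil$. Then $C^n=e^{(b+o(1))\LL}$, while both $\Lambda^{1/n}$ and $\Lambda^{1/(n+1)}$ equal $e^{(1/(2b)+o(1))\LL}$.

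If $b>b_*$, then \eqref{U} holds for large $\Lambda$, and Theorem~\ref{t.up} gives
\[
\TT_{\rm alg}\le(D/v)\,e^{(b+o(1))\LL}.
\]
If $b<b_*$, the hypotheses of Theorem~\ref{t.low}b) hold for large $\Lambda$, and
\[
\TT_{\rm opt}\ge(D/v)\,e^{(b+o(1))\LL}.
\]
It remains to let $b\to b_*$ from both sides and recall that $\TT_{\rm opt}\le\TT_{\rm alg}$. \epf

\noindent{\bf PROOF OF CLAIM~\ref{c.const}.}
If $v/v_o\ge\Lambda^s$, then \eqref{U} holds for any fixed $n>1/s$ and all large $\Lambda$. Theorem~\ref{t.up} gives the first assertion.

Now let $v/v_o=\Lambda^{o(1)}$. Fix any $n$, and fix $n'$ with $C^{n'}\ge8C^n$. For large $\Lambda$, either $v/v_o\ge C^n$ and Theorem~\ref{t.low}b) applies with $n$, or $v/v_o<C^n$ and Theorem~\ref{t.low}a) applies with $n'$. In both cases $\TT_{\rm opt}\,v/D\ge C^n/K$. Since $n$ is arbitrary, the second assertion follows. \epf
\end{document}
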